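# The Sharp Summability Exponent 3/2 of the Adaptive Iteratively Reweighted ℓ_1 Algorithm for Elastic ℓ_q Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ye proved that the steps of their adaptive iteratively reweighted ℓ_1 algorithm (A-IRL1) for elastic ℓ_q regularization are square summable. We determine how far the exponent 2 can be lowered. For every $q\in(0,1)$ and all data, the step lengths are $p$-summable for every $p>3/2$, and for rational $q$ also for $p=3/2$. This is optimal when the dimension is unrestricted. For every $q$ and every $\gamma>2/3$, we construct a problem and a starting point for which the iterates converge while the $k$th step has length at least $ck^{-\gamma}$. In particular, a convergent run can have infinite length.

## Keywords

Elastic ℓ_q Minimization, Iteratively Reweighted Algorithm, Lower Bound, Infinite Length, Kurdyka–Łojasiewicz Property

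## 1. Introduction

Compressed sensing seeks a sparse solution of a linear system $Ax=b$, where $A\in R^{m\times N}$ and $m<N$ [1] [2]. One approach combines a smoothed ℓ_q penalty, $0<q<1$, with the quadratic term of the elastic net [3]:

$$\min_{x\in R^N}L(x,\varepsilon)=Q(x)+\lambda_1\sum_{i=1}^N(|x_i|+\varepsilon)^q,\qquad Q(x)=\frac12\|Ax-b\|^2+\lambda_2\|x\|^2. \tag{1}$$

Here $\lambda_1,\lambda_2>0$ and $\|\cdot\|$ is the Euclidean norm.

Zhang and Ye [4] solve (1) by reweighted ℓ_1 minimization [5], lowering $\varepsilon$ by the adaptive rule of [6] [7]. They show that the step lengths $\Delta_k=\|x^{k+1}-x^k\|$ satisfy

$$\sum_k\Delta_k^2<\infty. \tag{2}$$

For rational $q$ and $\lim\varepsilon_k>0$, they deduce convergence of the whole sequence by proving algebraically that there are finitely many critical points.

For related algorithms, stationarity of cluster points is proved in [8] [9]. Convergence of the whole sequence is usually obtained from the Kurdyka–Łojasiewicz (KL) inequality [10], which yields finite length, $\sum\Delta_k<\infty$. For proximal reweighted ℓ_1 methods, this approach is carried out by Yu and Pong [11] with a fixed penalty, and by Wang, Zeng and Wang [12] with geometrically decreasing $\varepsilon_k$. Neither covers the adaptive rule, which may leave $\varepsilon_k$ unchanged for long periods. For that rule we know of no published general bound better than (2).

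Two earlier counterexamples are relevant. Aravkin, Burke and He [13] show that reweighted least squares with the rule of [6] can fail to recover a sparse vector. Tao [14] constructs runs of infinite length for a variable-smoothing splitting method, fitting the objective to a prescribed spiral by Whitney extension. Problem (1) does not allow such freedom, since it has finitely many parameters and satisfies the KL inequality.

In this paper, we show that the critical exponent for A-IRL1 lies halfway between 1 and 2.

- Every run satisfies $\sum\Delta_k^p<\infty$ for $p>3/2$. For rational $q$, the exponent $p=3/2$ is included (Theorem 1).
- For each $q$ and each $\gamma>2/3$, some convergent run satisfies $\Delta_k\ge c(k+1)^{-\gamma}$ for all $k$ (Theorem 2). The dimension, data and starting point are chosen depending on $\gamma$.

Thus, for rational $q$, the rate $\min_{j\le k}\Delta_j=O(k^{-1/2})$ implied by (2) improves to $O(k^{-2/3})$, and $2/3$ is optimal. Moreover, no argument that yields finite length, as the standard KL argument does, can prove the convergence theorem of [4].

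The upper bound uses the curve selection technique of Kurdyka [15], related to the work of Daniilidis and Drusvyatskiy on moving sets [16], and an estimate of near-critical values in the manner of Yomdin [17]. The lower bound uses Ważewski's retraction argument [18].

Section 2 recalls the algorithm. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

## 2. A-IRL1 Algorithm and Its Basic Properties

Let $r(x)_j$ be the $j$th largest absolute value of an entry of $x$.

**Algorithm 1** (A-IRL1 [4]).

Input: $A$, $b$, $\lambda_1,\lambda_2>0$, $q,\alpha\in(0,1)$, and a sparsity level $s<N$.

Take $x^0$ with $Ax^0=b$, and set $\varepsilon_0=1$. For $k=0,1,2,\dots$:

1. Set $w_i^k=q(|x_i^k|+\varepsilon_k)^{q-1}$.
2. Set $x^{k+1}=\arg\min_x\{Q(x)+\lambda_1\sum_iw_i^k|x_i|\}$.
3. Set $\varepsilon_{k+1}=\min\{\varepsilon_k,\alpha\, r(x^{k+1})_{s+1}\}$, and stop if this is zero.

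Only runs that never stop need to be considered. We write $\varepsilon_*=\lim\varepsilon_k$. The letters $c,C$ denote positive constants that may depend on the problem and the run.

We use two facts from [4]. First, by Lemma 2 there,

$$\lambda_2\Delta_k^2\le L(x^k,\varepsilon_k)-L(x^{k+1},\varepsilon_{k+1}), \tag{3}$$

and $\{x^k\}$ is bounded. Second, the proof of Theorem 1 there shows that $L(\cdot,\varepsilon)$ has finitely many critical points when $q$ is rational and $\varepsilon>0$.

The next lemma uses a standard thresholding argument, as in [19].

**Lemma 1.** *If Algorithm 1 never stops, then $\varepsilon_*>0$.*

*Proof.* The gradients $\nabla Q(x^k)$ are bounded, so $x_i^{k+1}=0$ whenever $w_i^k$ exceeds a certain constant. Suppose $\varepsilon_k\to0$. Then $\varepsilon_k=\alpha r(x^k)_{s+1}$ for infinitely many $k$. For these $k$, at least $N-s$ coordinates satisfy $|x_i^k|+\varepsilon_k\le(1+1/\alpha)\varepsilon_k$. If $k$ is large, all of them vanish in $x^{k+1}$, and the algorithm stops. ∎

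Our bounds also apply to the stationarity residual $\mathrm{res}_k=\mathrm{dist}(0,\partial_xL(x^k,\varepsilon_k))$. Indeed, strong convexity of the subproblem and its optimality condition give

$$2\lambda_2\Delta_k\le\mathrm{res}_k,\qquad \mathrm{res}_{k+1}\le\lambda_1\|w^{k+1}-w^k\|\le C(\Delta_k+\varepsilon_k-\varepsilon_{k+1}). \tag{4}$$

## 3. Upper Bound for Algorithm 1

We first replace $L$ by a differentiable function. Put $u^k=(|x_i^k|)_i$ and $J=[\varepsilon_*,1]$, and let $X=[0,C]^N$ contain all $u^k$. With $f(a)=a^q$, define

$$E(u,\varepsilon)=\min_x\Big\{Q(x)+\lambda_1\sum_i\big[f(u_i+\varepsilon)+f'(u_i+\varepsilon)(|x_i|-u_i)\big]\Big\}. \tag{5}$$

We write $\nabla E$ for the gradient in $u$, and set $g_k=\|\nabla E(u^k,\varepsilon_k)\|$.

**Lemma 2.** *The function $E$ is $C^1$ near $X\times J$, and $\nabla E$ is Lipschitz on $X\times J$. Furthermore,*

$$\|u^{k+1}-u^k\|\le Cg_k,\qquad E(u^{k+1},\varepsilon_k)\le E(u^k,\varepsilon_k)-cg_k^2,\qquad \Delta_{k+1}\le C(g_k+\varepsilon_k-\varepsilon_{k+1}). \tag{6}$$

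*For rational $q$, each $E(\cdot,\varepsilon)$, $\varepsilon\in J$, has finitely many critical points in $X$.*

*Proof.* By strong convexity, the minimizer $\hat x(u,\varepsilon)$ in (5) is unique and Lipschitz. Hence $E$ is $C^1$, with

$$\partial_{u_i}E=\lambda_1f''(u_i+\varepsilon)(|\hat x_i|-u_i).$$

Here $f''$ lies between two negative constants. Since $x^{k+1}=\hat x(u^k,\varepsilon_k)$, the number $g_k$ is comparable to $\|u^{k+1}-u^k\|$. Strong concavity of $f$ gives

$$E(u^{k+1},\varepsilon_k)\le L(x^{k+1},\varepsilon_k)\le E(u^k,\varepsilon_k)-c\|u^{k+1}-u^k\|^2.$$

The bound on $\Delta_{k+1}$ follows from the Lipschitz continuity of $\hat x$. Finally, if $\nabla E=0$, then $u_i=|\hat x_i|$ for all $i$, so $\hat x$ is a critical point of $L(\cdot,\varepsilon)$. ∎

We call a set or function *definable* if it is globally subanalytic. This class is closed under first-order definitions. It contains $E$ on a compact neighborhood of $X\times J$, because $\varepsilon_*>0$. We need three standard facts [20].

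- **(D1)** A definable family of nonempty sets has a definable selection.
- **(D2)** In a definable family of functions $\varphi$ of one real variable, each domain splits into a uniformly bounded number of points and open intervals on which $\varphi$ is $C^1$ and monotone. In particular, $\int|\varphi'|\le C\sup|\varphi|$ uniformly in the family.
- **(D3)** A definable function of $\sigma>0$ that tends to zero as $\sigma\to0$ is $O(\sigma^\kappa)$ for some $\kappa>0$.

For small $\sigma>0$, consider the set of near-critical values

$$V_\sigma(\varepsilon)=\{E(u,\varepsilon):u\in X,\ \|\nabla E(u,\varepsilon)\|\le2\sigma\}.$$

**Lemma 3.** *Uniformly in $\varepsilon\in J$ and small $\sigma$, the set $V_\sigma(\varepsilon)$ has boundedly many components and measure at most $C\sigma^{1+\kappa}$. One may take $\kappa=0$ for every $q$, and some $\kappa\in(0,1)$ for rational $q$.*

*Proof.* For $a\in V_\sigma(\varepsilon)$, select definably $u(a)\in X$ with $E(u(a),\varepsilon)=a$ and $\|\nabla E\|\le2\sigma$. Apply (D2) to the coordinates of $u$. On each resulting interval,

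$$1=\langle\nabla E,u'(a)\rangle\le2\sigma\|u'(a)\|.$$

The length of the interval is therefore at most $C\sigma$ times the diameter of the corresponding arc. This gives $\kappa=0$.

For rational $q$, these diameters tend to zero uniformly as $\sigma\to0$. Otherwise, a Hausdorff limit of the closed arcs would be a connected set of critical points of some $E(\cdot,\varepsilon)$ with positive diameter, contrary to Lemma 2. Thus the definable function $\sigma^{-1}\sup_\varepsilon|V_\sigma(\varepsilon)|$ tends to zero, and (D3) applies. ∎

The next lemma bounds the effect of changing $\varepsilon$ on the height above a moving reference level.

**Lemma 4.** *Let $a_\sigma(\varepsilon)$ be a bounded definable function of $(\sigma,\varepsilon)$, and put $\Phi=E-a_\sigma$. For small $\sigma$, there is a function $h\ge1$ with $\int_Jh\le C\log(1/\sigma)$ such that, outside boundedly many points of $J$, the function $a_\sigma$ is $C^1$ and*

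$$|\partial_\varepsilon\Phi(u,\varepsilon)|\le h(\varepsilon)\big(\|\nabla E(u,\varepsilon)\|+|\Phi(u,\varepsilon)|+\sigma\big)\qquad(u\in X). \tag{7}$$

*Proof.* Discard the exceptional points given by (D2) for $a_\sigma$. For $\Gamma>0$, let $M_\Gamma(\varepsilon)$ be the maximum of $|\partial_\varepsilon\Phi|$ on $\{u\in X:\|\nabla E\|+|\Phi|\le\Gamma\}$, or zero if this set is empty. Select a maximizer $u(\varepsilon)$ definably. Outside finitely many points of its domain,

$$\partial_\varepsilon\Phi(u(\varepsilon),\varepsilon)=\frac{d}{d\varepsilon}\Phi(u(\varepsilon),\varepsilon)-\langle\nabla E,u'(\varepsilon)\rangle.$$

By (D2), $\int_JM_\Gamma\le C\Gamma$, with $C$ independent of $\Gamma$ and $\sigma$.

Set $h=1+2\sum_\Gamma M_\Gamma/\Gamma$, where $\Gamma=\sigma,2\sigma,4\sigma,\dots$ runs until it exceeds $\sup(\|\nabla E\|+|\Phi|)$. There are $O(\log(1/\sigma))$ terms. To obtain (7), use the smallest of these $\Gamma$ that is at least $\|\nabla E(u,\varepsilon)\|+|\Phi(u,\varepsilon)|$. ∎

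**Theorem 1.** *Let $q\in(0,1)$ and $\lambda_1,\lambda_2>0$. Every infinite run of Algorithm 1 satisfies*

$$\sum_k\|x^{k+1}-x^k\|^p<\infty \tag{8}$$

*for all $p>3/2$. If $q$ is rational, then (8) also holds for $p=3/2$, and for some $p<3/2$ depending on the problem and the run.*

*Proof.* We show that, for small $\sigma$,

$$\#\{k:\sigma<g_k\le2\sigma\}\le C\sigma^{-(3-\kappa)/2}\log(1/\sigma). \tag{9}$$

Let $\delta^2=C\sigma^{1+\kappa}$ be the bound in Lemma 3, so that $\delta\ge\sigma$. Let $a_\sigma(\varepsilon)$ be the left endpoint of the $j$th component of $V_\sigma(\varepsilon)$, or zero if there is no such component. Put $\Phi=E-a_\sigma$ and $\Phi_k=\Phi(u^k,\varepsilon_k)$. Since $j$ takes boundedly many values, it suffices to count the indices with

$$\sigma<g_k\le2\sigma,\qquad 0\le\Phi_k\le\delta^2. \tag{10}$$

By Lemma 4, we can partition $J$ into at most $C\delta^{-1}\log(1/\sigma)$ pieces $I$. Each is a single point, or an open interval on which (7) holds and $\int_Ih\le\delta$.

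Fix a piece, and let $k_1<k_2$ satisfy (10) with $\varepsilon_{k_1},\varepsilon_{k_2}\in I$. For $k_1\le k<k_2$, put

$$\mu_k=\int_{\varepsilon_{k+1}}^{\varepsilon_k}h,\qquad D_k=E(u^k,\varepsilon_k)-E(u^{k+1},\varepsilon_k)\ge cg_k^2.$$

Monotonicity of $\varepsilon_k$ gives $\sum\mu_k\le\delta$.

For $\varepsilon\in[\varepsilon_{k+1},\varepsilon_k]$, Lemma 2 and $h\ge1$ give $\|\nabla E(u^{k+1},\varepsilon)\|\le C(g_k+\mu_k)$. Apply Gronwall's inequality to (7) at $u=u^{k+1}$, starting from $\Phi(u^{k+1},\varepsilon_k)=\Phi_k-D_k$. We obtain

$$\Phi_{k+1}\le\Phi_k-D_k+C\mu_k(g_k+\mu_k+\sigma+|\Phi_k|+D_k).$$

Let $\Lambda=\max_{k_1\le k\le k_2}|\Phi_k|$. Since $C\mu_kg_k\le D_k/4+C'\mu_k^2$ and $\delta$ is small,

$$\Phi_{k+1}\le\Phi_k-\tfrac12D_k+C\mu_k(\delta+\Lambda). \tag{11}$$

Summing from $k_1$ to an intermediate index bounds $\Phi_k$ above. Summing from that index to $k_2$ bounds it below. Together these give $\Lambda\le\delta^2+C\delta(\delta+\Lambda)$, so $\Lambda\le C\delta^2$.

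Now sum (11) over the whole range to get $\sum_{k_1\le k<k_2}g_k^2\le C\delta^2$. Each piece therefore accounts for at most $C\delta^2/\sigma^2$ indices satisfying (10). Multiplying by the number of pieces proves (9).

Summation over dyadic $\sigma$ gives $\sum g_k^p<\infty$ for $p>(3-\kappa)/2$. Since $\sum(\varepsilon_k-\varepsilon_{k+1})\le1$, the last inequality in (6) yields (8). ∎

## 4. Lower Bound for Algorithm 1

The example works like a ratchet. While $\varepsilon$ is constant, the iterate descends slowly around a closed valley. Near the bottom it triggers the update rule, which lowers $\varepsilon$ by a small amount of order $\delta$. This shifts the objective and puts the iterate back at the top of the valley. Roughly, there are $\delta^{-1}$ turns, each with $\delta^{-2}$ steps of length $\delta^2$, which explains the exponent $2/3$.

We need three lemmas. The first allows us to work with a *weighted problem*

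$$L(x,\varepsilon)=Q(x)+\sum_i\omega_i(|x_i|+\varepsilon)^q,$$

where $Q$ is any strongly convex quadratic and the $\omega_i$ are positive rationals. Its runs start from any $x^0$ and $\varepsilon_0>0$. They minimize $Q(x)+\sum\omega_iw_i^k|x_i|$ and then set $\varepsilon_{k+1}=\min\{\varepsilon_k,\alpha|x_\rho^{k+1}|\}$, where $x_\rho$ is one distinguished coordinate. Inequality (3) holds for them with another positive constant, by the same proof.

**Lemma 5.** *Consider a bounded infinite run of a weighted problem. Suppose each coordinate other than $x_\rho$ is either always larger or always smaller than $x_\rho$ in absolute value. Then there is a run of Algorithm 1, with $m<N$ and the same $q,\alpha$, whose iterates consist of fixed numbers of rescaled copies of these coordinates, together with coordinates that vanish for $k\ge1$.*

*Proof.* Write $\omega_i=n_i/n$ with positive integers $n_i,n$, and replace $x_i$ by $n_i$ copies $x_{il}$ with mean $\bar x_i$. Take $\lambda_1=1/n$ and the strongly convex quadratic

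$$Q(\bar x)+\sum_{i,l}(x_{il}-\bar x_i)^2.$$

For small $\lambda_2>0$, this equals $\frac12\|A_0x-b\|^2+\lambda_2\|x\|^2$ up to a constant, with $A_0$ invertible. By symmetry and uniqueness of the minimizer, copies that start equal stay equal and follow the weighted run. Let $s$ be the total number of copies of the coordinates larger than $x_\rho$. Then the two update rules agree.

Dividing $x,\varepsilon,b$ by $\varepsilon_0$ and multiplying $\lambda_1$ by $\varepsilon_0^{q-2}$ makes the initial smoothing parameter equal to 1.

Finally, put $A=[A_0,\mu I]$ and give the new coordinates the initial value $(b-A_0x^0)/\mu$. The enlarged starting point solves $Ax=b$. At $(x^{k+1},0)$, the partial derivatives of the quadratic in the new coordinates are $O(\mu)$, uniformly in $k$. Their weights are at least $c\mu^{1-q}$ initially, and at least $q$ once they vanish. For small $\mu$, the point $(x^{k+1},0)$ therefore solves each subproblem. ∎

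We next use auxiliary coordinates to prescribe a Taylor polynomial. Define

$$\psi(h)=\frac{(1+h)^q-1-qh}{q(1-q)},\qquad \phi(h)=-\psi'(h)=h+O(h^2).$$

For positive $K\ne1$, let $\bar h_K(\ell)$ be the analytic solution near zero of $h=\ell+K\phi(h)$. It is a critical point of $h\mapsto\psi(h)+(h-\ell)^2/(2K)$. Call the critical value $\Psi_K(\ell)$. Then $\Psi_K(0)=0$ and $\Psi_K'=-\phi(\bar h_K)$.

Fix an integer $\nu\ge2$. Let $\mathcal P$ be the space of polynomials in $z=(v,t)$, with $v$ a vector and $t$ a scalar, whose terms have degrees from 2 to $2\nu$. A *jet* means a Taylor polynomial at zero of degree $2\nu$.

**Lemma 6.** *Let $T\in\mathcal P$ have negative definite quadratic part, and let $\eta>0$. There are finitely many $W_i>0$, $K_i\in(0,1/4]\cup[4,\infty)$ and linear forms $\ell_i(z)$ with positive coefficient of $t$, such that the jets of $\Psi_{K_i}(\ell_i)$ span $\mathcal P$ and*

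$$\sum_iW_i\Psi_{K_i}(\ell_i)=T+O(\|z\|^{2\nu+1}),\qquad \sum_iW_i\|\ell_i\|^2\min(K_i,1)<\eta. \tag{12}$$

*Proof.* All linear forms below have positive coefficient of $t$. They form an open set, so their $j$th powers span the homogeneous polynomials of degree $j$.

As $K\to0$, the coefficients of $\phi(\bar h_K(\ell))$ tend to those of $\phi(\ell)$, whose coefficient of degree $j$ has sign $(-1)^{j-1}$. For large $K$, put $\chi=-\ell/K$. Then $u=\phi(\bar h_K)$ satisfies $u=\chi+\phi^{-1}(u)/K$, so coefficientwise in $\chi$,

$$u=\chi+K^{-1}\phi^{-1}(\chi)+O(K^{-2}).$$

The function $\phi^{-1}(\chi)=(1-(1-q)\chi)^{-1/(1-q)}-1$ has positive coefficients. Thus, for fixed $j\ge2$ and large $K$, the coefficient of $\ell^j$ in $u$ has sign $(-1)^j$. We can therefore fix $K_-\le1/4$ and $K_+\ge4$ so that the coefficients of $\Psi_{K_-}$ and $\Psi_{K_+}$ are nonzero and of opposite signs in every degree from 3 to $2\nu$.

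Ignore quadratic terms for the moment. The jets of the functions $\Psi_{K_\pm}(\ell)$ then generate the whole space as a convex cone. Otherwise, some nonzero linear functional would be nonnegative on all of them. Take the highest degree $j$ on which it is nonzero, and a form $\ell$ such that it does not annihilate $\ell^j$. On one of $\Psi_{K_\pm}(n\ell)$ it is negative for large $n$, a contradiction.

Choose a finite subfamily generating the same cone. Zero is a strictly positive combination of this family, and hence so is every element of the space.

Separately, write the quadratic part of $T$ as a strictly positive combination of forms $-\ell^2/2$ that span the quadratic forms. This is possible by negative definiteness.

For large $n$, replace the members of these two families, respectively, by

$$n^{-3}\Psi_{K_\pm}(n\ell)\qquad\text{and}\qquad n^2\Psi_{1/n}(\ell/n).$$

Consider the linear system saying that a combination of these functions has jet $T$. For $j\ge3$, divide the equations of degree $j$ by $n^{j-3}$. As $n\to\infty$, the system converges to a block diagonal one, with the two families above as its blocks. The limiting system is surjective and has a strictly positive solution. For large $n$, the actual system is therefore surjective and has a strictly positive solution bounded independently of $n$. Both families contribute $O(1/n)$ to the second sum in (12). ∎

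We now build the valley. Take a large smoothed stadium curve, of length $l$, in the plane with coordinates $(Y,\Theta)$. Let $\zeta$ be arclength modulo $l$ and $\xi$ the signed normal distance. Choose the curve so that:

- these are smooth coordinates for $|\xi|\le2$;
- $(Y,\Theta)=(\zeta,\xi)$ for $0\le\zeta\le7$;
- $\Theta\ge2$ for $l/2\le\zeta\le l/2+1$.

In the annulus $\mathcal A=\{|\xi|\le1\}$, consider the overlapping sectors

$$\mathcal B=\{1\le\zeta\le6\},\qquad \mathcal O=\{5.5\le\zeta\le l+1.5\}.$$

We write $a_\pm=\max(\pm a,0)$.

**Lemma 7.** *There are a quadratic polynomial $P$, finitely many affine functions $U_j$ on the plane, and real numbers $\sigma_j$ such that*

$$G=P+\frac12\sum_j(U_j)_-^2,\qquad S=\sum_j\sigma_j(U_j)_+$$

*have the following properties.*

*(a) $S_+-\partial_YG>0$ on $\mathcal B$.*

*(b) $S<0$ and $\nabla G\ne0$ on $\mathcal O$.*

*(c) $G<3/2$ where $6\le\zeta\le7$ and $|\xi|\le1/4$.*

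*(d) On $\mathcal O$, we have $G>2$ if $|\xi|\ge3/4$, and also if $\zeta\ge l+1$ and $|\xi|\ge1/8$.*

*Proof.* First take $G_0=f_1(\zeta)+f_2(\zeta)\xi^2$ with smooth periodic $f_1,f_2$. Require $f_1'<0$ and $0\le f_1\le1$ on $[5,l+2]$. Require $f_2\ge4$ everywhere, $f_2=4$ on $[5,7]$, and $f_2=200$ on $[0,2]$. Let $S_0(\zeta)$ be smooth, negative on $\mathcal O$, and larger than $\max_{\mathcal A}|\partial_YG_0|$ on $[2,5]$. Then (a)–(d) hold for $G_0,S_0$. They persist under small $C^1$ changes of $G_0$ and small uniform changes of $S_0$.

The rest is standard approximation by ridge functions; see [21]. Approximate $G_0,S_0$ by polynomials, and write these as sums of univariate polynomials of linear forms. Approximate the latter by quadratic splines in $C^1$ for $G_0$, and by linear splines for $S_0$.

This gives the stated forms, except that negative coefficients may occur in $G$ and the two lists of affine functions may differ. The identity $(U)_-^2+(-U)_-^2=U^2$ removes the negative coefficients. It also lets us add any pair $U,-U$ to the list for $G$ by changing $P$. ∎

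**Theorem 2.** *Let $q,\alpha\in(0,1)$, and let $\nu\ge2$ be an integer. There exist $m<N$, $A$, $b$, $\lambda_1,\lambda_2>0$, $s$, and $x^0$ with $Ax^0=b$, such that Algorithm 1 never stops, $\{x^k\}$ converges, and*

$$\|x^{k+1}-x^k\|\ge c\,(k+1)^{-\frac23-\frac1{3(\nu-1)}}\qquad\text{for all }k\ge0. \tag{13}$$

*Each of these runs has infinite length. For every $p<3/2$, (8) fails for a suitable $\nu$.*

*Proof.* By Lemma 5, it suffices to construct a suitable run of a weighted problem.

**Step 1. A model iteration.** Let $\mathcal C$ be the cone of vectors $Z=(Y,\Theta,R,\bar a)$ with $\bar a_j\ge0$, one for each $U_j$. For $\tau>0$, put

$$\mathcal G(Z)=P(Y,\Theta)+\frac12\sum_j(\bar a_j-U_j(Y,\Theta))^2+\frac12\Big(R+\tau\sum_j\sigma_j\bar a_j\Big)^2.$$

For fixed $(Y,\Theta)$, this is strictly convex in $(R,\bar a)$. Its minimum on $\mathcal C$ is $G(Y,\Theta)$, attained at $\bar a=U_+$ and $R=-\tau S$.

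For small $\tau$, the function

$$(Y',R',\bar a')\mapsto\mathcal G(Y',\Theta,R',\bar a')+\frac{(Y'-Y)^2}{2\tau} \tag{14}$$

is strongly convex. Its minimizer subject to $\bar a'\ge0$ is $(Y^\circ,-\tau S^\circ,U_+^\circ)$. Here $Y^\circ=Y-\tau\partial_YG(Y^\circ,\Theta)$, and $S^\circ,U^\circ$ are evaluated at $(Y^\circ,\Theta)$. Define the *ideal step* by

$$Z\mapsto(Y^\circ+\tau S_+^\circ,\ \Theta,\ \tau S_-^\circ,\ U_+^\circ). \tag{15}$$

It changes $Y$ by $\tau(S_+-\partial_YG)(Y,\Theta)+O(\tau^2)$. Fix $\tau$ so small that the ideal step:

- changes $\zeta$ and $\xi$ by less than $1/20$ on $\mathcal A$;
- increases $Y$ by at least some $2c_0>0$ on $\mathcal B$;
- has $S^\circ<0$ on $\mathcal O$.

Let $Z^0=(6,0,-\tau S(6,0),U(6,0)_+)$. Choose $M$ exceeding by at least 1 the norm of $(R,\bar a)$ at $Z^0$ and after every ideal step from $\mathcal A$. Define the compact set

$$\mathcal W=\{Z\in\mathcal C:(Y,\Theta)\in\mathcal A,\ \|(R,\bar a)\|\le M\}.$$

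For $v=(y,\theta,\rho,a)$ and $t>0$, set

$$\delta=t^\nu,\qquad Z=\Big(\frac{y-t}{\delta},\frac\theta t,\frac{\rho-t}{\delta},\frac a\delta\Big),\qquad F(v,t)=\delta^2\mathcal G(Z). \tag{16}$$

The function $F$ is a quadratic form in $y-t$, $t^{\nu-1}\theta$, $\rho-t$, $a$ and $t^\nu$, so $F\in\mathcal P$. The matrix $H=\nabla_v^2F(0)$ has zero row and column for $\theta$. Its remaining block is the Hessian of $\mathcal G$ in $(Y,R,\bar a)$.

Let $e_y,e_\theta$ be coordinate vectors. For $\eta\in(0,1]$, to be fixed later, put

$$B=H+\tau^{-1}e_ye_y^{\mathrm T}+e_\theta e_\theta^{\mathrm T}+\eta I.$$

This matrix is positive definite, uniformly in $\eta$.

**Step 2. The weighted problem.** Since $B-H$ is positive definite, the polynomial

$$T=F-\tfrac12v^{\mathrm T}Bv-C_0t^2$$

has negative definite quadratic part for large $C_0$. Apply Lemma 6 and write

$$\ell_i=(t+\langle c_i,v\rangle)/\beta_i,\qquad W_i=q(1-q)\omega_i\beta_i^q.$$

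Fix $\varepsilon_*>0$ so that $(1+1/\alpha)\varepsilon_*$ is smaller than 1 and than every $\beta_i$. Put $\varepsilon=\varepsilon_*+t$.

The *main coordinates* of our problem are

$$x_y=1+y,\qquad x_\theta=1+\theta,\qquad x_\rho=(\varepsilon_*+\rho)/\alpha,\qquad x_{a_j}=a_j.$$

They have a common weight $\omega_0$. For each $i$ there is also an *auxiliary coordinate* $x_i$ of weight $\omega_i$, which we describe by $h_i=(x_i+\varepsilon)/\beta_i-1$. Let $x^*$ be the point given by $v=0$, $t=0$, $h=0$. Near $x^*$, the ordering hypothesis of Lemma 5 holds.

Let $\Pi(z)$ be the sum of $(x+\varepsilon)^q$ over the main coordinates, minus its Taylor polynomial of degree one at $z=0$. We want

$$\omega_0\Pi+\sum_iW_i\Psi_{K_i}(\ell_i)=T+O(\|z\|^{2\nu+1}) \tag{17}$$

with all weights positive and rational. So far it holds with $\omega_0=0$ and real $\omega_i$.

Keep $c_i$ and $K_i$ fixed. The operator $\beta_i\,\partial/\partial\beta_i$ multiplies the part of degree $j$ of the $i$th summand by $q-j\ne0$. Since the jets span $\mathcal P$, the derivative of their sum with respect to $(\beta_i)$ is surjective. By the implicit function theorem, we can choose nearby positive rational weights and restore (17) by slightly changing the $\beta_i$. The strict inequality in (12) and the condition on $\varepsilon_*$ are preserved.

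Notice that $h_i-\ell_i$ is an affine function of $x$ that does not depend on $t$. Define the strongly convex quadratic

$$Q(x)=\frac12v^{\mathrm T}Bv+\sum_i\frac{W_i}{2K_i}(h_i-\ell_i)^2-\langle w^*,x\rangle.$$

Here, for a coordinate $j$ of weight $\omega$, we take $w_j^*=\omega q(x_j^*+\varepsilon_*)^{q-1}$. Near $x^*$, for $a\ge0$ and up to a function of $t$ alone, the objective equals

$$\frac12v^{\mathrm T}Bv+\omega_0\Pi+\sum_iW_i\Big[\psi(h_i)+\frac{(h_i-\ell_i)^2}{2K_i}\Big].$$

Put $\bar h_i=\bar h_{K_i}(\ell_i)$ and $d_i=h_i-\bar h_i$. Expanding at the critical points $\bar h_i$ and using (17), we get, for some function $L_0$,

$$|L-L_0(t)-F(z)|\le\sum_iW_i(1+K_i^{-1})d_i^2+O(\|z\|^{2\nu+1}). \tag{18}$$

We now compute one iteration near $(x^*,\varepsilon_*)$. The subproblem may be solved subject to $a\ge0$. Indeed, the multipliers of these constraints are close to zero, whereas the slope of the penalty jumps by $2\omega_0w_{a_j}^k\ge c$ at $a_j=0$.

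Minimization in the auxiliary coordinates gives $h_i^{k+1}=\ell_i(z^{k+1})+K_i\phi(h_i^k)$. After eliminating them, the gradient of the subproblem in $v$ is

$$Bv+\omega_0\nabla_v\Pi(z^k)-\sum_iW_i\phi(h_i^k)\nabla_v\ell_i.$$

By (17), the iteration is therefore

$$v^{k+1}=\arg\min_{v\in\mathcal C}\Big\{\tfrac12(v-v^k)^{\mathrm T}B(v-v^k)+\langle\nabla_vF(z^k)+e^k,v\rangle\Big\},\qquad t_{k+1}=\min(t_k,\rho^{k+1}), \tag{19}$$

where

$$\|e^k\|\le2\sum_iW_i\|\ell_i\||d_i^k|+O(\|z^k\|^{2\nu}). \tag{20}$$

The mean value theorem also gives, for some $\vartheta_i^k$ near zero,

$$d_i^{k+1}=K_i\phi'(\vartheta_i^k)\big(d_i^k-(\bar h_i^{k+1}-\bar h_i^k)\big). \tag{21}$$

**Step 3. Comparison with the ideal step.** Suppose $Z^k\in\mathcal W$, $0<t_k\le1$ and $\|e^k\|\le\delta_k$, where $\delta_k=t_k^\nu$. Then (16) and (19) give

$$\|z^{k+1}-z^k\|\le C_1\delta_k, \tag{22}$$

with $C_1$ independent of $\eta$.

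Put $D_i=8C_1\|\ell_i\|\min(K_i,1)$. Call time $k$ *admissible* if

$$Z^k\in\mathcal W,\qquad 0<t_k\le t_0,\qquad |d_i^k|\le D_i\delta_k\ \text{ for all }i.$$

We choose $\eta$ small first, which fixes the problem, and then choose $t_0$ small. Below, $o(1)$ tends to zero with $t_0$, uniformly over admissible states.

At an admissible time, $\|z^k\|=O(t_k)$. Hence (12), (18) and (20) give

$$\|e^k\|\le(16C_1\eta+o(1))\delta_k,\qquad \left|\frac{L(x^k,\varepsilon_k)-L_0(t_k)}{\delta_k^2}-\mathcal G(Z^k)\right|\le128C_1^2\eta+o(1). \tag{23}$$

Thus (22) applies. In particular, $t_{k+1}>0$, $\delta_{k+1}/\delta_k=1+o(1)$ and $\Theta^{k+1}-\Theta^k=o(1)$.

In the variables (16) at $t=t_k$, the minimization in $(y,\rho,a)$ in (19) is (14), perturbed by the quadratic term from $\eta I$ and the linear term from $e^k/\delta_k$. Let $R'$ be the resulting value of $R$. The update then lowers $t$ by $\delta_kR'_-$, which raises both $Y$ and $R$ by $R'_-+o(1)$.

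Consequently, $Z^{k+1}$ differs from the ideal step (15) by $O(\eta)+o(1)$, with the constant in $O(\eta)$ independent of $\eta$. For small $\eta$ and $t_0$, a step from an admissible time has these properties:

- It changes $\zeta$ and $\xi$ by less than $1/10$, and it ends with $\|(R,\bar a)\|\le M$.
- If it starts in $\mathcal B$, it increases $Y$ by at least $c_0$.
- If it starts in $\mathcal O$, then $t_{k+1}=t_k$ and $\mathcal G(Z^{k+1})\le G(Y^{k+1},\Theta^{k+1})+1/4$.

Near zero we have $|\bar h_{K_i}'|\le2$, so $|\bar h_i^{k+1}-\bar h_i^k|\le2C_1\|\ell_i\|\delta_k$. If $K_i\le1/4$, then (21) gives

$$|d_i^{k+1}|\le(\tfrac12+o(1))D_i\delta_k<D_i\delta_{k+1}.$$

The bounds on these coordinates thus persist. If $K_i\ge4$, call the coordinate *unstable*. For such a coordinate, (21) gives

$$d_i^k=\pm D_i\delta_k\quad\Longrightarrow\quad\pm d_i^{k+1}\ge(3-o(1))D_i\delta_k>D_i\delta_{k+1}. \tag{24}$$

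**Step 4. The cycles and the starting point.** We first show that admissibility can be lost only through an unstable coordinate. Suppose that the bounds on those coordinates hold for as long as we follow the run.

A *cycle* starts at a state with $6\le\zeta\le7$, $|\xi|\le1/4$ and $\mathcal G\le7/4$. The point $Z^0$ is such a state. During the cycle we follow $\zeta$ as a real number.

The *slow phase* lasts until $\zeta\ge l+1$. Steps are short and $\zeta$ increases on $[5.9,6]$, so $\zeta$ never falls below $5.9$. While the point is in $\mathcal O$, the parameter $t$ is constant and $L$ decreases. Hence (23) gives $G\le\mathcal G\le2$. By Lemma 7(d), $|\xi|<3/4$, so the next point also lies in $\mathcal O$. If the phase ends, then $l+1\le\zeta<l+1.1$, and Lemma 7(d) gives $|\xi|<1/8$.

Now subtract $l$ from $\zeta$. The *fast phase* lasts until $\zeta\ge6$. It takes at most $5/c_0+1$ steps, during which $\xi=\Theta$ changes by $o(1)$. Its last step starts in $\mathcal O$. By Lemma 7(c) and Step 3, it ends at the start of a new cycle. This proves the assertion.

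Start from $Z^0$, with $d_i^0=0$ whenever $K_i\le1/4$. Let $\hat d^k$ be the vector of the numbers $d_i^k/(D_i\delta_k)$ for unstable $i$. We claim that, for some $\hat d^0$, all $\hat d^k$ stay in the cube $\|\hat d\|_\infty\le1$.

Suppose not, and interpolate each sequence $\hat d^k$ linearly in time. All integer times up to the first contact with the boundary of the cube are admissible. The path leaves the cube immediately after that contact. At a noninteger time this follows from linearity, and at an integer time from (24).

The iterates depend continuously on $\hat d^0$, so the first contact point does too. It defines a retraction of the cube onto its boundary, which is impossible by Brouwer's theorem. We have thus found a run that is admissible at all times.

**Step 5. The step lengths.** We claim that this run satisfies

$$\Delta_k\ge c\,t_k^{2\nu-1}\qquad\text{for all }k. \tag{25}$$

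In a fast phase, the increase of $Y$ gives $|y^{k+1}-y^k|+t_k-t_{k+1}\ge c_0\delta_k/2$. We always have $t_k\le\rho^k$, so $t_k-t_{k+1}\le|\rho^{k+1}-\rho^k|$. Thus $\Delta_k\ge c\delta_k$, which implies (25).

In a slow phase, $t$ is constant. The increments of $h_i$, $\bar h_i$ and $d_i$ are then $O(\Delta_k)$. Since $K_i\phi'(\vartheta_i^k)$ stays away from 1, equation (21) gives $d_i^k=O(\Delta_k)$. By (20) and the optimality condition for (19),

$$\mathrm{dist}\big(0,\nabla_vF(z^{k+1})+N_{\mathcal C}(v^{k+1})\big)\le C(\Delta_k+t^{2\nu}), \tag{26}$$

where $N_{\mathcal C}$ is the normal cone.

A critical point of $\mathcal G$ on $\mathcal C$ must minimize over $(R,\bar a)$, and so projects to a critical point of $G$. By Lemma 7(b) and compactness, $\mathrm{dist}(0,\nabla\mathcal G+N_{\mathcal C})$ is bounded below on the part of $\mathcal W$ over $\mathcal O$.

The scaling (16) multiplies the $\Theta$ derivative by $t^{2\nu-1}$ and the other derivatives by $t^\nu\ge t^{2\nu-1}$. The left side of (26) is therefore at least $ct^{2\nu-1}$. For small $t_0$, this proves (25).

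Since $\sum\Delta_k^2<\infty$, (25) shows that every slow phase ends and that $t_k\to0$. Admissibility then gives $x^k\to x^*$.

Let the $j$th slow phase have parameter $\bar t_j$ and consist of $n_j$ steps. By (3) and (23), its squared step lengths sum to at most $C\bar t_j^{\,2\nu}$. During the phase $\Theta$ goes from at most $1/4$ to at least 2, so the step lengths sum to at least $\bar t_j$. The Cauchy–Schwarz inequality gives

$$n_j\ge c\,\bar t_j^{\,2-2\nu}.$$

A fast phase has boundedly many steps, so (22) gives $\bar t_j-\bar t_{j+1}\le C\bar t_j^{\,\nu}\le\bar t_j/2$. Hence

$$\bar t_{j+1}^{\,3-3\nu}-\bar t_j^{\,3-3\nu}\le C\bar t_j^{\,2-2\nu}\le Cn_j.$$

Summing over the cycles completed before time $k$ gives $t_k^{3-3\nu}\le C(k+1)$. Together with (25), this yields

$$\Delta_k\ge c(k+1)^{-(2\nu-1)/(3\nu-3)}.$$

Lemma 5 transfers this bound to Algorithm 1 and proves (13).

Finally, $\sum\Delta_k^p$ diverges whenever $p\le(3\nu-3)/(2\nu-1)$. This threshold equals 1 at $\nu=2$ and increases to $3/2$. ∎

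## 5. Conclusion

For every $q\in(0,1)$, the critical summability exponent of the steps of A-IRL1, over all dimensions, data and admissible starting points, is $3/2$. For rational $q$, it is the smallest exponent valid for every run. By (4), the same statements hold for the stationarity residual. Runs of infinite length show that the convergence theorem of [4] cannot be strengthened to finite length.

For irrational $q$, we have not decided the endpoint $p=3/2$. Our examples use specially chosen data and starting points, and their limits fail strict complementarity. They do not exclude better bounds in a fixed dimension, for generic starting points, or under a restricted isometry assumption.

## References

[1] Donoho, D.L. (2006) Compressed Sensing. *IEEE Transactions on Information Theory*, **52**, 1289-1306.

[2] Candès, E., Romberg, J. and Tao, T. (2006) Robust Uncertainty Principles: Exact Signal Reconstruction from Highly Incomplete Frequency Information. *IEEE Transactions on Information Theory*, **52**, 489-509.

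[3] Zou, H. and Hastie, T. (2005) Regularization and Variable Selection via the Elastic Net. *Journal of the Royal Statistical Society: Series B*, **67**, 301-320.

[4] Zhang, Y. and Ye, W.Z. (2016) An Efficient Adaptive Iteratively Reweighted ℓ_1 Algorithm for Elastic ℓ_q Regularization. *Advances in Pure Mathematics*, **6**, 498-506.

[5] Candès, E.J., Wakin, M.B. and Boyd, S.P. (2008) Enhancing Sparsity by Reweighted ℓ_1 Minimization. *Journal of Fourier Analysis and Applications*, **14**, 877-905.

[6] Daubechies, I., DeVore, R., Fornasier, M. and Güntürk, C.S. (2010) Iteratively Reweighted Least Squares Minimization for Sparse Recovery. *Communications on Pure and Applied Mathematics*, **63**, 1-38.

[7] Lai, M.J., Xu, Y.Y. and Yin, W.T. (2013) Improved Iteratively Reweighted Least Squares for Unconstrained Smoothed ℓ_q Minimization. *SIAM Journal on Numerical Analysis*, **51**, 927-957.

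[8] Chen, X. and Zhou, W. (2014) Convergence of the Reweighted ℓ_1 Minimization Algorithm for ℓ_2-ℓ_p Minimization. *Computational Optimization and Applications*, **59**, 47-61.

[9] Lu, Z. (2014) Iterative Reweighted Minimization Methods for ℓ_p Regularized Unconstrained Nonlinear Programming. *Mathematical Programming*, **147**, 277-307.

[10] Attouch, H., Bolte, J. and Svaiter, B.F. (2013) Convergence of Descent Methods for Semi-Algebraic and Tame Problems. *Mathematical Programming*, **137**, 91-129.

[11] Yu, P. and Pong, T.K. (2017) Iteratively Reweighted ℓ_1 Algorithms with Extrapolation. arXiv:1710.07886.

[12] Wang, H., Zeng, H. and Wang, J. (2020) Convergence Rate Analysis of Proximal Iteratively Reweighted ℓ_1 Methods for ℓ_p Regularization Problems. arXiv:2007.05747.

[13] Aravkin, A.Y., Burke, J.V. and He, D. (2019) IRLS for Sparse Recovery Revisited: Examples of Failure and a Remedy. arXiv:1910.07095.

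[14] Tao, M. (2026) Counterexamples to Whole-Sequence Convergence of Variable-Smoothing Full-Splitting Methods. arXiv:2608.20859.

[15] Kurdyka, K. (1998) On Gradients of Functions Definable in O-Minimal Structures. *Annales de l'Institut Fourier*, **48**, 769-783.

[16] Daniilidis, A. and Drusvyatskiy, D. (2014) Sweeping by a Tame Process. arXiv:1412.8581.

[17] Yomdin, Y. (1983) The Geometry of Critical and Near-Critical Values of Differentiable Mappings. *Mathematische Annalen*, **264**, 495-515.

[18] Ważewski, T. (1947) Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Annales de la Société Polonaise de Mathématique*, **20**, 279-313.

[19] Wang, H., Zeng, H. and Wang, J. (2019) Relating ℓ_p Regularization and Reweighted ℓ_1 Regularization. arXiv:1912.00723.

[20] van den Dries, L. and Miller, C. (1996) Geometric Categories and O-Minimal Structures. *Duke Mathematical Journal*, **84**, 497-540.

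[21] Pinkus, A. (1999) Approximation Theory of the MLP Model in Neural Networks. *Acta Numerica*, **8**, 143-195.
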